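# On the Price of Two-sided Convergence under the One-sided MVI Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Dou and Li introduced the one-sided Minty variational inequality (MVI) condition to describe GAN training in which the generator converges and the discriminator lags behind. The condition concerns only the generator's loss, so it also makes sense when the two losses do not sum to zero, as is common for GANs. We ask whether the lag is then unavoidable, and show that it is. For algorithms that see each player's gradient of its own loss, making the generator $\varepsilon$-stationary takes $\Theta(\varepsilon^{-2})$ queries, while making both players $\varepsilon$-stationary takes $\Theta(\varepsilon^{-3})$. With stochastic gradients the complexities are $\Theta(\varepsilon^{-4})$ and $\Theta(\varepsilon^{-5})$. The two-player lower bounds hold for all randomized algorithms, even if the generator's loss is convex. The gap disappears if the algorithm also sees the gradient of the discriminator's loss with respect to the generator, although this vector plays no part in the definition of stationarity. All bounds match up to universal constants.

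## 1 Introduction

The training of a generative adversarial network (GAN) is a game between a generator $x$ with loss $f(x,y)$ and a discriminator $y$ with loss $g(x,y)$. Dou and Li [DL21] reported successful runs in which the generator's gradient became small while the discriminator's did not. They proposed the one-sided MVI condition, which asks for a point $x^*$ with
$$\langle\nabla_x f(x,y),x-x^*\rangle\ge0\quad\text{for all }x,y.$$
Under this condition they proved that an extra-gradient version of AMSGrad makes the generator's gradient small.

Their theorem is stated for $g=-f$, but its proof uses only the vector field $V=(-\nabla_xf,-\nabla_yg)$. This generality matters, because both the non-saturating loss [GPM+14] and the gradient penalty [GAA+17] make the game general-sum. Their theorem does not bound the discriminator's gradient, which leads to our question.

*Under the one-sided MVI condition, must the discriminator converge more slowly than the generator, whatever optimizer is used?*

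The answer depends on what the optimizer observes. Our contributions are the following.

- **With access to $V$ alone, the lag is forced.** An $\varepsilon$-stationary point for both players costs $\Theta(\varepsilon^{-3})$ exact or $\Theta(\varepsilon^{-5})$ stochastic queries, a factor $1/\varepsilon$ more than for the generator alone. The lower bound allows arbitrary momentum, adaptive scaling and communication between the players. A matching method slows down the generator, whereas the dual rate decay of [DL21] slows down the discriminator.
- **One more gradient removes the lag.** Given the cross gradient $\nabla_xg$, a single-loop method reaches the optimal complexities $\Theta(\varepsilon^{-2})$ and $\Theta(\varepsilon^{-4})$ for both players.
- **We find the best possible one-sided convergence.** With $N$ exact queries to $V$, one can reach residuals of order $N^{-1/2}$ for the generator and $N^{-1/3}$ for the discriminator at the same point. The first rate is optimal, and so is the second among methods that attain the first.

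These are worst-case results in high dimension. We do not claim that they account for any particular training run.

## 2 Background and Related Works

### 2.1 Minty Conditions and Min-max Optimization

Without further structure, finding a stationary point of a smooth min-max problem needs exponentially many queries [BCCH26]. If the whole field $-V$ has an MVI solution, extra-gradient methods need $O(\varepsilon^{-2})$ exact queries [DL15] or $O(\varepsilon^{-4})$ samples [LMR+20]. Later work weakened this joint condition [DDJ21] and gave an algorithm polynomial in the dimension and $\log(1/\varepsilon)$ [AFSZ25].

Other guarantees restrict just one player, through concavity [PZL26], a Kurdyka–Łojasiewicz inequality [ZZS+23] or local nondegeneracy [DYZ26]. They concern zero-sum games. We know of no earlier two-player complexity bound for general-sum games under the one-sided MVI condition.

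### 2.2 Opponent Information and Lower Bounds

Methods such as LOLA [FCA+18] differentiate the opponent's loss. Hart and Mas-Colell [HM03] showed limits of dynamics in which each player is ignorant of the other's payoff. In our lower bound a single algorithm controls both players and sees all of $V$ and both loss values. Access to $\nabla_xg$ still changes the exponent.

Our lower bound uses randomly embedded zero-chains [CDHS20], the Bernoulli oracle of [ACD+23], and the idea of inserting inner chains into an outer chain [LTZJ21]. Chains for minimization under conditions of Minty type appear in [HSS20]. The new ingredient is a bilinear coupling that makes the discriminator solve a fresh inner chain after every generator step, while staying in a bounded domain.

Our algorithms use the direction of Tseng [Tse00], a lazy projection as in dual extrapolation [Nes07], separate exploration and update steps [HIMM20], and Haugazeau's anchored projections [Hau68, SS00]. Slowing the generator is the two time-scale rule of [HRU+17].

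### 2.3 Summary of Convergence Rates

| Source | Assumption | Oracle | Players | Exact | Stochastic |
|---|---|---|---|---|---|
| [DL15], [LMR+20] | joint MVI | $V$ | both | $O(\varepsilon^{-2})$ | $O(\varepsilon^{-4})$ |
| [PZL26] | zero-sum, concave in $y$ | $V$, values | both | $\Theta(\varepsilon^{-5/2})$ | – |
| [DL21] | one-sided MVI | $V$ | $x$ | $\tilde O(d\varepsilon^{-2})$ | $\tilde O(d\varepsilon^{-4})$ |
| This paper | one-sided MVI, general-sum | $V$ | both | $\Theta(\varepsilon^{-3})$ | $\Theta(\varepsilon^{-5})$ |
| This paper | one-sided MVI, general-sum | $V,\ \nabla_xg$ | both | $\Theta(\varepsilon^{-2})$ | $\Theta(\varepsilon^{-4})$ |

*Table 1: Queries needed to make the listed players $\varepsilon$-stationary. Here $d$ is the dimension. Boundedness assumptions differ between sources.*

## 3 Main Results

### 3.1 Problem Setting and Assumptions

The generator minimizes $f$ over $x\in\mathcal X$, and the discriminator minimizes $g$ over $y\in\mathcal Y$. We write $z=(x,y)$, $\mathcal Z=\mathcal X\times\mathcal Y$ and
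$$F=\nabla_xf,\qquad G=\nabla_yg,\qquad C=\nabla_xg.$$
The *own-gradient oracle* estimates $(F,G)$ at a point of $\mathcal Z$. The *cross-gradient oracle* estimates $(F,G,C)$. All norms are Euclidean.

**Assumption 1.**

1. $\mathcal X$ and $\mathcal Y$ are nonempty, compact and convex, and $\mathcal Z$ has diameter at most $D$.
2. The full gradients $\nabla f$ and $\nabla g$ are $L$-Lipschitz on $\mathcal Z$.
3. Each oracle call uses fresh randomness, is unbiased, and has mean squared error at most $\sigma^2$.

**Assumption 2 (One-sided MVI condition).** Some $x^*\in\mathcal X$ satisfies $\langle F(z),x-x^*\rangle\ge0$ for every $z\in\mathcal Z$.

Throughout, $\eta=1/(10L)$ and $\Pi$ denotes projection. The residuals are
$$r_x(z)=\frac{\|x-\Pi_{\mathcal X}(x-\eta F(z))\|}{\eta},\qquad r_y(z)=\frac{\|y-\Pi_{\mathcal Y}(y-\eta G(z))\|}{\eta},\qquad r=\sqrt{r_x^2+r_y^2}.$$
When the projections are inactive, these are gradient norms. A point is *$\varepsilon$-stationary* if $r(z)\le\varepsilon$.

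An algorithm knows $\mathcal Z$ and the parameters. Its queries and output are points of $\mathcal Z$, chosen measurably from a random seed and the earlier answers. The *complexity* is the number of queries needed to succeed with probability at least $1/2$ on every instance, in every dimension.

### 3.2 Extra Gradient with a Damped Primal Rate

Algorithm 1 has a switch $\theta$. When $\theta=0$ it does not use $C$. Each estimate is the average of $M$ fresh oracle calls.

> **Algorithm 1: One-sided Extra Gradient**
>
> **Input:** $z_0\in\mathcal Z$, a damping factor $\gamma\in(0,1/4]$, a switch $\theta\in\{0,1\}$, a batch size $M$.
>
> **Output:** $z=z_k$ with $k$ uniform in $\{1,\dots,N\}$.
>
> Obtain estimates $G_0,C_0$ at $z_0$. Set $a_1=x_1=x_0$ and $y_1=\Pi_{\mathcal Y}(y_0-\eta G_0)$. For $k=1,\dots,N$:
>
> 1. Obtain estimates $F_k,G_k,C_k$ at $z_k$.
> 2. Set $\hat x_k=\Pi_{\mathcal X}(x_k-\eta F_k)$ and obtain an estimate $\hat F_k$ of $F(\hat x_k,y_k)$.
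> 3. Set $d_k=x_k-\hat x_k-\eta(F_k-\hat F_k)$ and $a_{k+1}=a_k-\gamma d_k$.
> 4. Set $x_{k+1}=\Pi_{\mathcal X}\big(a_{k+1}+\theta\eta(C_k-C_0)\big)$ and $y_{k+1}=\Pi_{\mathcal Y}(y_k-\eta G_k)$.

**Theorem 3.1 (Main Theorem 1).** *Under Assumptions 1 and 2, Algorithm 1 with $\theta=0$ satisfies*
$$\mathbb E\,r_x(z)^2\le\frac{800L^2D^2}{\gamma N}+\frac{32\sigma^2}{M},\qquad
\mathbb E\,r(z)^2\le100L^2D^2\Big(\frac{13}{\gamma N}+\gamma^2\Big)+\frac{52\sigma^2}{M}.$$

Let $\varepsilon\le LD$ and take $M=\Theta(1+\sigma^2/\varepsilon^2)$. Markov's inequality gives two consequences.

- With $\gamma=1/4$, the generator becomes $\varepsilon$-stationary after $O\big((LD/\varepsilon)^2(1+\sigma^2/\varepsilon^2)\big)$ queries.
- With $\gamma=N^{-1/3}/4$, both players do after $O\big((LD/\varepsilon)^3(1+\sigma^2/\varepsilon^2)\big)$ queries.

### 3.3 A Matching Lower Bound

**Theorem 3.2 (Main Theorem 2).** *There is a universal constant $\kappa>0$ with the following property. Let $L,D>0$, $\sigma\ge0$ and $0<\varepsilon\le\kappa LD$, and consider any randomized algorithm.*

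1. *Suppose it makes at most $\kappa(LD/\varepsilon)^3(1+\sigma^2/\varepsilon^2)$ own-gradient queries. Then on some instance satisfying Assumptions 1 and 2, with $f(\cdot,y)$ convex for every $y$, its output has $r(z)\ge2\varepsilon$ with probability at least $3/4$.*
2. *Suppose it makes at most $\kappa(LD/\varepsilon)^2(1+\sigma^2/\varepsilon^2)$ queries to either oracle. Then on some instance satisfying Assumptions 1 and 2, its output has $r_x(z)\ge2\varepsilon$ with probability at least $3/4$.*

*Both statements remain true if the oracle also returns the exact values of $f$ and $g$.*

Part 1 is the main result. Part 2 is a routine adaptation of [CDHS20, ACD+23], included for comparison.

To see where the exponent comes from, take $L=D=1$. Under the MVI condition the generator may need $\varepsilon^{-2}$ orthogonal moves of length $\varepsilon$. Each move can raise the discriminator's loss by order $\varepsilon$, while a descent step may recover only $\varepsilon^2$. Appendix B builds a game in which each generator move must wait for order $1/\varepsilon$ such steps.

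### 3.4 Extra Gradient with Cross Gradients

**Theorem 3.3 (Main Theorem 3).** *Under Assumptions 1 and 2, Algorithm 1 with $\theta=1$ and $\gamma=1/4$ satisfies*
$$\mathbb E\,r(z)^2\le\frac{12800L^2D^2}{N}+\frac{578\sigma^2}{M}.$$

- Together with Theorem 3.2, this shows that the cross-gradient complexity is $\Theta\big((LD/\varepsilon)^2(1+\sigma^2/\varepsilon^2)\big)$.
- The generator plays its extra-gradient iterate $a_k$, displaced in the direction that increases the discriminator's loss. In the proof, this displacement cancels the first-order effect of the generator's motion on $g$.
- If $f+g$ does not depend on $x$, then $C=-F$ and the own-gradient oracle already supplies $C$. The gap in Theorem 3.2 therefore cannot occur in zero-sum games.

### 3.5 Optimal One-sided Convergence

The damping in Theorem 3.1 gives up the generator's faster rate. With exact gradients this loss can be avoided.

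> **Algorithm 2: Anchored Alternation**
>
> **Input:** $z_0\in\mathcal Z$ and accuracies $\varepsilon_x,\varepsilon_y$. **Output:** the final $(x,y)$.
>
> Set $x=x_0$ and $y=\Pi_{\mathcal Y}(y_0-\eta G(z_0))$. Repeat:
>
> 1. (Dual phase) While $r_y(x,y)>\varepsilon_y/2$, replace $y$ by $\Pi_{\mathcal Y}(y-\eta G(x,y))$.
> 2. (Primal phase) Set $a=x$. While $r_x(x,y)>\varepsilon_x$, compute $\hat x,d$ at $(x,y)$ as in Algorithm 1, and replace $x$ by the projection of $a$ onto
> $$\{x'\in\mathcal X:\ \langle d,x'-\hat x\rangle\le0,\ \langle a-x,x'-x\rangle\le0\}.$$
> 3. Stop if $r_y(x,y)\le\varepsilon_y$.

**Theorem 3.4 (Main Theorem 4).** *Let $\sigma=0$ and $0<\varepsilon_x\le\varepsilon_y\le\kappa LD$. Under Assumptions 1 and 2, the own-gradient complexity of finding $z$ with $r_x(z)\le\varepsilon_x$ and $r_y(z)\le\varepsilon_y$ is*
$$\Theta\Big(\frac{L^2D^2}{\varepsilon_x^2}+\frac{L^3D^3}{\varepsilon_y^3}\Big),$$
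*and Algorithm 2 attains it.*

Setting both terms equal to $N$ gives the rates $N^{-1/2}$ and $N^{-1/3}$ stated in the introduction.

## Appendix A. Proof for the Convergence of Algorithm 1

We use that the projection onto a closed convex set is nonexpansive and satisfies the *projection inequality*: $\langle b-\Pi b,\,b'-\Pi b\rangle\le0$ for every $b'$ in the set.

Put $\nu=\eta^2\sigma^2/M$. Each estimate, multiplied by $\eta$, has mean squared error at most $\nu$. Write $\Delta x_k=x_{k+1}-x_k$, and likewise $\Delta y_k$ and $\Delta z_k$. Let $c_k=\theta\eta(C_{k-1}-C_0)$, so that $x_k=\Pi_{\mathcal X}(a_k+c_k)$ for all $k\ge1$. Sums run over $k=1,\dots,N$.

**Lemma A.1.**
$$\mathbb E\langle d_k,x_k-x^*\rangle\ge\tfrac12\mathbb E\|d_k\|^2+\tfrac{\eta^2}{8}\mathbb E\,r_x(z_k)^2-4\nu.$$

*Proof.* We have
$$\langle d_k,\hat x_k-x^*\rangle=\langle x_k-\eta F_k-\hat x_k,\hat x_k-x^*\rangle+\eta\langle\hat F_k,\hat x_k-x^*\rangle.\tag{1}$$
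The first term is nonnegative by the projection inequality. The second has nonnegative expectation by Assumption 2, since $\hat F_k$ is drawn after $\hat x_k$ is fixed. With $e_k=x_k-\hat x_k$, it follows that
$$\mathbb E\langle d_k,x_k-x^*\rangle\ge\mathbb E\langle d_k,e_k\rangle=\tfrac12\mathbb E\big[\|d_k\|^2+\|e_k\|^2-\|d_k-e_k\|^2\big].$$
Splitting $d_k-e_k=\eta(\hat F_k-F_k)$ into a gradient difference and two errors gives
$$\mathbb E\|d_k-e_k\|^2\le3\eta^2L^2\mathbb E\|e_k\|^2+6\nu\le\tfrac12\mathbb E\|e_k\|^2+6\nu.$$
Finally, nonexpansiveness gives $\eta^2\mathbb E\,r_x(z_k)^2\le2\mathbb E\|e_k\|^2+2\nu$. These three bounds imply the claim. ∎

**Lemma A.2.**
$$\sum\mathbb E\Big[\tfrac\gamma4\|d_k\|^2+\tfrac{\gamma\eta^2}{8}r_x(z_k)^2+\tfrac14\|\Delta x_k\|^2+\langle c_k,\Delta x_k\rangle\Big]\le D^2+(3\theta+4\gamma N)\nu.$$

*Proof.* Let $\Psi_k=\frac12\|a_k-x^*\|^2-\frac12\|a_k-x_k\|^2$. Expanding the squares gives
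$$\Psi_{k+1}-\Psi_k=-\gamma\langle d_k,x_k-x^*\rangle+\langle a_k-x_k-\gamma d_k,\Delta x_k\rangle-\tfrac12\|\Delta x_k\|^2.$$
The projection inequality gives $\langle a_k+c_k-x_k,\Delta x_k\rangle\le0$. With Young's inequality, we obtain
$$\Psi_{k+1}-\Psi_k\le-\gamma\langle d_k,x_k-x^*\rangle+\gamma^2\|d_k\|^2-\tfrac14\|\Delta x_k\|^2-\langle c_k,\Delta x_k\rangle.\tag{2}$$
Next, $\Psi_1\le D^2/2$. By the projection inequality again,
$$\Psi_k=\langle a_k-x_k,x_k-x^*\rangle+\tfrac12\|x_k-x^*\|^2\ge-\langle c_k,x_k-x^*\rangle+\tfrac12\|x_k-x^*\|^2\ge-\tfrac12\|c_k\|^2.$$
Since $\mathbb E\|c_k\|^2\le3\theta(D^2/100+2\nu)$, we have $\mathbb E[\Psi_1-\Psi_{N+1}]\le D^2+3\theta\nu$. Now sum (2), apply Lemma A.1, and use $\gamma^2\le\gamma/4$. ∎

The next lemma isolates the amount by which the generator's moves raise the discriminator's loss.

**Lemma A.3.** *Let $E=\eta\sum\langle C(z_k)-C(z_0),\Delta x_k\rangle$. Then*
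$$\sum\mathbb E\Big[\tfrac34\|\Delta y_k\|^2-\tfrac1{20}\|\Delta z_k\|^2\Big]\le2D^2+2N\nu+\mathbb E[E].$$

*Proof.* Let $\bar g(z)=\eta\,(g(z)-\langle C(z_0),x\rangle)$. Its gradient is $\frac1{10}$-Lipschitz and equals $(0,\eta G(z_0))$ at $z_0$. For every $z\in\mathcal Z$, therefore,
$$\bar g(z_1)-\bar g(z)\le\eta\langle G(z_0),y_1-y\rangle+D^2/10.$$
The projection inequality gives $\eta\langle G_0,y_1-y\rangle\le D^2$, and the error in $G_0$ contributes at most $\eta\|G_0-G(z_0)\|D$. Hence
$$\mathbb E\big[\bar g(z_1)-\min_{\mathcal Z}\bar g\big]\le2D^2+\nu.\tag{3}$$
By smoothness,
$$\bar g(z_{k+1})-\bar g(z_k)\le\eta\langle C(z_k)-C(z_0),\Delta x_k\rangle+\eta\langle G(z_k),\Delta y_k\rangle+\tfrac1{20}\|\Delta z_k\|^2.$$
Since $\eta\langle G_k,\Delta y_k\rangle\le-\|\Delta y_k\|^2$, Young's inequality bounds the expectation of the middle term by $-\frac34\mathbb E\|\Delta y_k\|^2+\nu$. Sum over $k$ and use (3). ∎

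We also record that, by nonexpansiveness,
$$\eta^2\mathbb E\,r_y(z_k)^2\le2\mathbb E\|\Delta y_k\|^2+2\nu.\tag{4}$$

**Proof of Theorem 3.1.** Here $c_k=0$. With $S=D^2/\gamma+4N\nu$, Lemma A.2 gives
$$\sum\mathbb E\|d_k\|^2\le4S,\qquad\eta^2\sum\mathbb E\,r_x(z_k)^2\le8S.$$
The second inequality is the bound on $r_x$. Since $\|\Delta x_k\|\le\gamma\|d_k\|$,
$$E\le\tfrac1{10}\sum\gamma D\|d_k\|\le\tfrac1{20}\sum\big(\gamma^2D^2+\|d_k\|^2\big).$$
Also $2D^2+2N\nu\le S/2$. Lemma A.3 therefore yields
$$\tfrac7{10}\sum\mathbb E\|\Delta y_k\|^2\le\tfrac9{10}S+\tfrac1{20}N\gamma^2D^2.$$
With (4), we get $\eta^2\sum\mathbb E\,r(z_k)^2\le13S+N\gamma^2D^2$. Divide by $N\eta^2$. ∎

**Proof of Theorem 3.3.** Now the terms $\langle c_k,\Delta x_k\rangle$ nearly cancel $E$. Indeed, $E-\sum\langle c_k,\Delta x_k\rangle=\sum\langle b_k,\Delta x_k\rangle$, where
$$b_k=\eta\big(C(z_k)-C(z_{k-1})\big)-\eta\big(C_{k-1}-C(z_{k-1})\big)+\eta\big(C_0-C(z_0)\big).$$
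By Young's inequality,
$$\mathbb E\langle b_k,\Delta x_k\rangle\le\tfrac18\mathbb E\|\Delta x_k\|^2+2\mathbb E\|b_k\|^2\le\tfrac18\mathbb E\|\Delta x_k\|^2+\tfrac6{100}\mathbb E\|\Delta z_{k-1}\|^2+12\nu.$$
Add Lemmas A.2 and A.3. Since $\frac18+\frac1{20}+\frac6{100}<\frac14$, the terms in $\|\Delta x_k\|^2$ can be dropped. Using $\|\Delta z_0\|\le D$, we are left with
$$\sum\mathbb E\Big[\tfrac{\eta^2}{32}r_x(z_k)^2+\tfrac12\|\Delta y_k\|^2\Big]\le4D^2+18N\nu.$$
With (4), this gives $\eta^2\sum\mathbb E\,r(z_k)^2\le128D^2+578N\nu$. Divide by $N\eta^2$. ∎

## Appendix B. Proof for the Lower Bound

We construct a game at unit scale, hide its coordinates in a large space, and then rescale.

### B.1 The Chain Game

Fix smooth nondecreasing functions $\psi,\varphi:\mathbb R\to[0,1]$ such that:

- $\psi=0$ on $(-\infty,\frac1{16}]$ and $\psi=1$ on $[\frac18,\infty)$;
- $\varphi=0$ on $(-\infty,-1]$, $\varphi=1$ on $[1,\infty)$, and $\varphi'\ge1$ on $[-\frac18,\frac18]$.

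Define
$$\chi(t)=\int_0^t\psi,\qquad\lambda(s,t)=-\psi(s)\varphi(t),\qquad B=\max\{\|\psi'\|_\infty,\|\varphi'\|_\infty\},\qquad A=4(B+1).$$

Let $K\ge1$ be an integer and $T=K^2$. The generator controls $x\in\mathbb R^T$. The discriminator controls $w=(w_{i,j})\in\mathbb R^{T\times K}$ and a point $u$ of the simplex $U=\{u\in\mathbb R^T:u\ge0,\ \sum_iu_i\le K\}$. With the conventions $x_0=1$, $x_{T+1}=0$ and $w_{i,0}=x_{i-1}$, set
$$f_0=\sum_{i=1}^T\Big[\chi\big(\psi(w_{i,K})-x_i\big)+\chi(x_i-1)\Big],$$
$$\begin{aligned}g_0={}&A\sum_{i=1}^T\big(\tfrac12-x_{i-1}+x_i\big)u_i+\sum_{i=1}^T\big[\lambda(x_i,w_{i,K})+\lambda(x_{i+1},w_{i,K})\big]\\&+\sum_{i=1}^T\sum_{j=1}^K\big[\chi(-w_{i,j})+\psi(u_i-j+1)\,\lambda(w_{i,j-1},w_{i,j})\big].\end{aligned}$$

Informally, $f_0$ and the second sum in $g_0$ keep $x$ near a vector $(1,\dots,1,0,\dots,0)$. The bilinear sum sends all the mass of $u$ to the first zero coordinate $k$. This switches on the chain $w_{k,1},\dots,w_{k,K}$, and only the end of that chain pushes $x_k$.

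List the $J=T(K+1)$ coordinates of $x$ and $w$ in the order
$$(v_1,\dots,v_J)=(w_{1,1},\dots,w_{1,K},x_1,\ w_{2,1},\dots,w_{2,K},x_2,\ \dots,\ x_T).$$
Let $p(v)$ be the largest $h$ with $|v_h|>1/16$, or $0$ if there is none. Let $\pi_h$ be the partial derivative in $v_h$ of the loss of the player who controls $v_h$.

**Lemma B.1.**

1. *$\nabla f_0$ and $\nabla g_0$ are Lipschitz with a universal constant.*
2. *$f_0$ is convex in $x$, and $\langle\nabla_xf_0,x-\mathbf1\rangle\ge0$ everywhere.*
3. *For each $u\in U$ there is $w^\circ$ with $\|w^\circ\|\le5K$ and $\langle\nabla_wg_0,w-w^\circ\rangle\ge0$ for all $x,w$.*
4. *$|\pi_h|\le B$ for $h=p(v)+1$, and $\pi_h=0$ for $h>p(v)+1$.*

*Proof.* (1) Each term involves at most three variables and has universally bounded second derivatives. Each $x_i$ and $w_{i,j}$ occurs in a bounded number of terms. The variable $u_i$ occurs in $K+1$ terms, but at any point at most one factor $\psi(u_i-j+1)$ has a nonzero first or second derivative. Both Hessians are therefore symmetric with universally bounded absolute row sums.

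(2) Convexity follows from that of $\chi$. Moreover,
$$\partial f_0/\partial x_i=-\psi\big(\psi(w_{i,K})-x_i\big)+\psi(x_i-1).\tag{5}$$
The first term vanishes when $x_i\ge1$, and the second vanishes when $x_i\le1$.

(3) Put $w^\circ_{i,j}=1$ if $j=K$ or $u_i-j+1>1/16$, and $w^\circ_{i,j}=0$ otherwise. If the inequality holds for some $j$, then $u_i>1/16$, and it holds for fewer than $u_i+15/16<16u_i$ indices $j$. Hence $\|w^\circ\|^2\le T+16K\le17K^2$.

Every derivative $\partial g_0/\partial w_{i,j}$ is nonpositive and vanishes for $w_{i,j}\ge1$. So coordinates with $w^\circ_{i,j}=1$ contribute nonnegatively to the inner product. For any other coordinate, both adjacent $\lambda$-terms have coefficient zero, and the contribution is $-\psi(-w_{i,j})w_{i,j}\ge0$.

(4) Let $h>p(v)$, so that $v_h$ and all later coordinates lie in $[-\frac1{16},\frac1{16}]$. If $v_h=x_i$, then (5) lies in $[-1,0]$ and vanishes when $|w_{i,K}|\le1/16$. If $v_h=w_{i,j}$, the only possibly nonzero term of $\pi_h$ is
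$$-\psi(u_i-j+1)\,\psi(w_{i,j-1})\,\varphi'(w_{i,j}).$$
It is bounded by $B$ and vanishes when $|w_{i,j-1}|\le1/16$. In both cases $\pi_h=0$ if $h-1>p(v)$. ∎

**Lemma B.2.** *Let $0<\eta\le1/10$, $u\in U$ and $u^+=\Pi_U(u-\eta\nabla_ug_0)$. If $|\pi_h|<1$ for all $h$ and $\|u-u^+\|<\eta$, then $p(v)=J$.*

*Proof.* All terms of $\partial g_0/\partial w_{i,j}$ are nonpositive, so each has absolute value below $1$. The term $\chi(-w_{i,j})$ gives $w_{i,j}>-1/8$. The lower bound on $\varphi'$ then gives the following rule.

$(*)$ If $\lambda(s,w_{i,j})$ occurs in $g_0$ with coefficient $1$ and $s\ge1/8$, then $w_{i,j}>1/8$.

From (5) we also have
$$\psi(w_{i,K})-\tfrac18<x_i<\tfrac98.\tag{6}$$
By $(*)$ and (6), if $x_i\ge1/8$ or $x_{i+1}\ge1/8$, then $x_i>7/8$.

Suppose $p(v)<J$. Then $x_T<1/8$, so there is a least $k\ge1$ with $x_k<1/8$. The preceding implication and (6) show that $|x_i-1|<1/8$ for $i<k$ and $|x_i|<1/8$ for $i\ge k$. Thus $\frac12-x_{i-1}+x_i$ is at least $1/4$ for $i\ne k$ and at most $-1/4$ for $i=k$.

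The chain terms change $\partial g_0/\partial u_i$ by at most $B$. By the choice of $A$,
$$\partial g_0/\partial u_i\ge1\quad(i\ne k),\qquad\partial g_0/\partial u_k\le-1.$$
By the projection inequality, $u^+$ minimizes over $U$ the linear form with coefficient vector $\nabla_ug_0-(u-u^+)/\eta$. Its $k$-th coefficient is negative and the others are positive. Hence $u_k^+=K$ and $u_k>K-1/10$.

It follows that $\psi(u_k-j+1)=1$ for all $j\le K$. Starting from $w_{k,0}=x_{k-1}>7/8$, rule $(*)$ gives $w_{k,j}>1/8$ for $j=1,\dots,K$. Then (6) gives $x_k>7/8$, a contradiction. ∎

### B.2 Hiding the Chain

The next lemma shows that a large ball constraint cannot conceal a gradient that satisfies a Minty inequality.

**Lemma B.3.** *Let $\mathbb B$ be the ball of radius $R$ about $0$, let $z\in\mathbb B$, and let $z^+=\Pi_{\mathbb B}(z-\eta b)$. Suppose $\langle b,z-z^\circ\rangle\ge0$ for some $\|z^\circ\|\le R/2$, and $\|z-z^+\|\le R/4$. Then $\eta\|b\|\le8\|z-z^+\|$.*

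*Proof.* Assume $b\ne0$ and put $z'=z^\circ-\frac R2\,b/\|b\|\in\mathbb B$. Then
$$\tfrac R4\eta\|b\|\le\eta\langle b,z^+-z'\rangle\le\langle z-z^+,z^+-z'\rangle\le2R\|z-z^+\|.$$
The first step uses the hypotheses, and the second is the projection inequality. ∎

Let $P\in\mathbb R^{n\times T}$ and $Q\in\mathbb R^{n\times TK}$ have independent $\mathcal N(0,1/n)$ entries. Call $(P,Q)$ *good* if all singular values of both lie in $[1/2,2]$. By the law of large numbers, this has probability tending to $1$ as $n\to\infty$.

Let $\mathbb B\subset\mathbb R^n$ be the ball of radius $R=20K$ about $0$. Take $\mathcal X=\mathbb B$ and $\mathcal Y=U\times\mathbb B$, so that $\mathcal Z$ has diameter at most $60K$. For $Z=(X,u,W)$, define $f$ and $g$ by substituting $x=P^\top X$ and $w=Q^\top W$ into $f_0$ and $g_0$. Write $p(Z)$ for the resulting $p(v)$.

Suppose $(P,Q)$ is good. By Lemma B.1, both gradients are $\ell$-Lipschitz for a universal $\ell\ge1$, and we take $\eta=1/(10\ell)$. The loss $f$ is convex in $X$. Assumption 2 holds with $X^*=P(P^\top P)^{-1}\mathbf1$, whose norm is at most $2K$. We claim that
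$$p(Z)<J\quad\Longrightarrow\quad r(Z)\ge1/16.\tag{7}$$

Indeed, let $r(Z)<1/16$. Apply Lemma B.3 to $X$ with the point $X^*$. Apply it to $W$ with the point $Q(Q^\top Q)^{-1}w^\circ$, whose norm is at most $R/2$. We obtain $\|P\nabla_xf_0\|<1/2$ and $\|Q\nabla_wg_0\|<1/2$, so $|\pi_h|<1$ for all $h$. Also $\|u-u^+\|<\eta$. Lemma B.2 now gives $p(Z)=J$, which proves (7).

We next define the oracle. Let $\omega_h$ be the column of $P$ or $Q$ belonging to $v_h$, placed in the $X$ or $W$ block. The vector $(F,G)$ consists of $\nabla_ug_0$ and $\sum_h\pi_h\omega_h$. The oracle multiplies the term with $h=p(Z)+1$, if there is one, by $\xi/q$, where
$$\xi\sim\mathrm{Bernoulli}(q),\qquad\frac1q=1+\frac{\sigma^2}{4B^2}.$$
It also returns the values of $f$ and $g$. This oracle is unbiased. For good $(P,Q)$, Lemma B.1(4) bounds its variance by $4B^2(1-q)/q=\sigma^2$.

**Lemma B.4.** *Let $N\le J/(8q)$ and let $n$ be sufficiently large. For every algorithm making $N$ queries, there is a good pair $(P,Q)$ for which the output has $p(Z)<J$ with probability at least $3/4$.*

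*Proof.* Let $Z_1,\dots,Z_N$ be the queries and $Z_{N+1}$ the output, and assume $n>N$. Fix the algorithm's seed and the oracle's variables $\xi_1,\dots,\xi_N$. Put $m_t=\xi_1+\dots+\xi_t$ and $m_0=0$. Consider first a *truncated run*, in which the terms with $h>m_t$ are deleted from the sum over $h$ in the $t$-th answer.

Fix $t\le N+1$ and $h>m_{t-1}$, and condition on all columns other than $\omega_h$. Suppose $\omega_h$ is a column of $P$; the other case is identical. In the truncated run, each answer $s<t$ depends on $\omega_h$ only through its query and the number $\langle\omega_h,X_s\rangle$. This includes the dependence through $\nabla_ug_0$ and the function values.

Choose orthonormal vectors $b_1,\dots,b_t$ successively, with $X_s\in\operatorname{span}(b_1,\dots,b_s)$. Each $b_s$ is then determined by $\langle\omega_h,b_1\rangle,\dots,\langle\omega_h,b_{s-1}\rangle$. Given these numbers, the component of $\omega_h$ orthogonal to $b_1,\dots,b_{s-1}$ is still an isotropic Gaussian. So each $\langle\omega_h,b_s\rangle$ has law $\mathcal N(0,1/n)$, and Cauchy–Schwarz gives
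$$\mathbb E\langle\omega_h,X_t\rangle^2\le R^2t/n.$$
By Markov's inequality and a union bound, the truncated run satisfies
$$p(Z_t)\le m_{t-1}\quad\text{for all }t\le N+1\tag{8}$$
with probability at least $1-256R^2J(N+1)^2/n$.

On this event, Lemma B.1(4) shows that the true answer at $Z_t$ has no nonzero term with $h>p(Z_t)+\xi_t$. Since $p(Z_t)+\xi_t\le m_t$, truncation deletes nothing, and the true run coincides with the truncated one.

Now average over the seed and the $\xi_t$. We have $\mathbb P(m_N\ge J)\le Nq/J\le1/8$. For large $n$, with probability at least $3/4$ the pair is good, (8) holds and $m_N<J$. Averaging over $(P,Q)$ gives the required pair. ∎

### B.3 Proof of Theorem 3.2

For part 1, let $\mu=32\ell\varepsilon/L$ and $K=\lfloor D/(60\mu)\rfloor$. If $\kappa$ is small, then $K\ge1$ and $K=\Omega(LD/\varepsilon)$. Build the game above with noise level $\sigma/(32\varepsilon)$. Replace $\mathcal Z$ by $\mu\mathcal Z$, and replace the losses by
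$$\frac{L\mu^2}{\ell}f(Z/\mu),\qquad\frac{L\mu^2}{\ell}g(Z/\mu).$$
The new gradients are $L$-Lipschitz and the diameter is at most $D$. Gradients, oracle errors and residuals are all multiplied by $L\mu/\ell=32\varepsilon$. Convexity in $X$ and Assumption 2 are preserved.

By (7) and Lemma B.4, the output has $r\ge2\varepsilon$ with probability at least $3/4$ whenever $N\le J/(8q)$. Since $J\ge K^3$ and $1/q=\Omega(1+\sigma^2/\varepsilon^2)$, part 1 follows.

For part 2, take $\mathcal Y=\{0\}$ and $g=0$, so that the two oracles carry the same information. Use the single chain
$$f_0(x)=\sum_{i=1}^{T}\big[\chi(-x_i)+\lambda(x_{i-1},x_i)\big],\qquad x_0=1,$$
with $v=x$ and $J=T=K^2$. Each partial derivative is nonpositive and vanishes for $x_i\ge1$, so the Minty inequality holds at $\mathbf1$. Parts (1) and (4) of Lemma B.1 hold as before.

If all partial derivatives have absolute value below $1$, the argument for $(*)$ gives $x_i>1/8$ for every $i$. Thus (7) holds with $r=r_x$. Lemma B.4 and the rescaling apply unchanged, now with $J=K^2$. ∎

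## Appendix C. Proof for the Convergence of Algorithm 2

**Lemma C.1.** *Each primal phase terminates. If it starts at $a$ and ends at $x$, and $\rho=\|x-a\|$, then it makes at most $4\rho^2/(\eta\varepsilon_x)^2$ steps and*
$$\|x-x^*\|^2\le\|a-x^*\|^2-\rho^2.$$

*Proof.* We first show that $x^*$ lies in every set onto which the phase projects. The constraint $\langle d,x^*-\hat x\rangle\le0$ follows from (1) with exact gradients. The constraint $\langle a-x,x^*-x\rangle\le0$ is trivial at the start. Afterwards it follows inductively from the projection inequality. Expanding $\|a-x^*\|^2$, this second constraint also gives the displayed bound.

Consider a step from $x$ to $x^+$, and let $e=x-\hat x$. Then $\|e\|>\eta\varepsilon_x$ and $\|d-e\|\le\|e\|/10$. The first constraint on $x^+$ gives
$$\tfrac{11}{10}\|e\|\,\|x-x^+\|\ge\langle d,x-x^+\rangle\ge\langle d,e\rangle\ge\tfrac9{10}\|e\|^2,$$
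so $\|x-x^+\|>\eta\varepsilon_x/2$. The second constraint gives $\|x^+-a\|^2\ge\|x-a\|^2+\|x^+-x\|^2$. Summing over the steps proves the step bound, and termination follows because distances are at most $D$. ∎

**Proof of Theorem 3.4.** Let $\rho_i$ be the displacement in the $i$-th primal phase. Lemma C.1 gives $\sum_i\rho_i^2\le D^2$, so there are $O(L^2D^2/\varepsilon_x^2)$ primal steps in total.

The residual $r_y$ is $L$-Lipschitz in $x$. In a round that does not stop, the primal phase raises it from at most $\varepsilon_y/2$ to more than $\varepsilon_y$, so $\rho_i>\varepsilon_y/(2L)$. There are therefore at most $4L^2D^2/\varepsilon_y^2$ such rounds, and their displacements sum to at most $2LD^2/\varepsilon_y$.

Now consider the function $\bar g$ from Lemma A.3. By (3), it starts within $2D^2$ of its minimum. The $i$-th primal phase raises it by at most $D\rho_i/10$. Each dual step lowers it by at least $\frac{19}{20}\eta^2r_y^2\ge\eta^2\varepsilon_y^2/8$. No dual step follows the last primal phase, so the number of dual steps is at most
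$$\frac{8}{\eta^2\varepsilon_y^2}\Big(2D^2+\frac{LD^3}{5\varepsilon_y}\Big)=O\Big(\frac{L^3D^3}{\varepsilon_y^3}\Big).$$
Each step and each stopping test uses $O(1)$ queries, which proves the upper bound.

For the lower bound, any acceptable output has $r<2\varepsilon_y$ and $r_x<2\varepsilon_x$. Apply part 1 of Theorem 3.2 with $\varepsilon=\varepsilon_y$ and part 2 with $\varepsilon=\varepsilon_x$. The larger of the two bounds is at least half their sum. ∎
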